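\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sdf}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}_1}

\title{Learning the Signed Distance Function with the HKR Loss:\\
a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of B\'ethune et al.\ (2023) states that a 1-Lipschitz
minimizer of the Hinge Kantorovich--Rubinstein (HKR) risk equals the Signed
Distance Function (SDF) of the data, shifted by the margin. We show that this
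statement is false for every hinge weight $\lambda>0$, so it cannot be proved at
its stated strength. Under the same hypotheses we prove a corrected theorem: the
uniform error is at most the sum of a geometric defect and of the worst margin
violation, and the margin is violated on at most a fraction $1/(1+\lambda)$ of
each class. The proof consists of two truncations of the minimizer and uses no
optimal transport. When both terms vanish we recover the original conclusion. On
a convex domain, this is the only case in which that conclusion holds.
\end{abstract}

\section{Introduction}

In One Class Classification (OCC), a learner observes a single distribution $P$
and must recognize the points that do not come from it. If $P$ has compact
support $\X\subset\R^n$, a natural score is the Signed Distance Function
\begin{equation}
\Sdf(x)=\begin{cases}
\phantom{-}d(x,\partial\X)&\text{if }x\in\X,\\
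-d(x,\partial\X)&\text{if }x\notin\X,
\end{cases}
\end{equation}
where $d$ is the Euclidean distance. The OCSDF method~\cite{ocsdf} estimates it
by training a 1-Lipschitz classifier to separate $P$ from a negative
distribution $Q$ that surrounds $\X$ at distance $2m$. Theorem~1
of~\cite{ocsdf} asserts that the minimizer of the HKR risk with margin $m$ is
exactly $\Sdf+m$ on both supports.

Two phenomena prevent this. The first is \textbf{margin violation}. The hinge is
a finite penalty, and a minimizer may pay it on a small set in order to gain on a
large one. The second is \textbf{hidden boundary}. The support of $Q$ cannot
enter a narrow cavity of $\X$, so the loss does not see the walls of that cavity.
We therefore do not prove the published statement. We give a short proof of a
theorem that measures both effects and reduces to the published statement when
they are absent.

We make three contributions. \textbf{(1)} We prove an error bound for every
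minimizer and every $\lambda>0$, using only that maxima and minima of 1-Lipschitz
functions are 1-Lipschitz. \textbf{(2)} We determine when the SDF is recovered
exactly, and show that it is recovered in a suitable limit. \textbf{(3)} We give
one-dimensional counterexamples to each conclusion of the published theorem, one
of which attains our bound.

\section{Related Work}

\paragraph{The HKR loss}
The loss is due to Serrurier et al.~\cite{hkr}. They identify its dual as a
transport problem in which each marginal may be inflated by a factor of up to
$1+\lambda$. Their Proposition~2 asserts that the hinge term of a minimizer
vanishes on sufficiently separated classes, and the proof in~\cite{ocsdf} starts
from this assertion. Example~\ref{ex:four} shows that it is incorrect. It was
already known that Kantorovich potentials, which correspond to $\lambda=0$, can
misclassify separated classes~\cite{hkr,pay}.

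\paragraph{SDF learning by classification}
The closest work besides~\cite{ocsdf} is that of Coiffier and
B\'ethune~\cite{fields}. They state a variant with a gap centered on the boundary,
in which a zero hinge term is imposed as a constraint. Both papers use the same
idea: the Lipschitz condition bounds the classifier by a distance function, and
the linear part of the loss makes the bound tight. Our first truncation is a
version of their idea that tolerates margin violations. We know of no earlier
counterexample to the theorem of~\cite{ocsdf}, and of no earlier uniform error
bound at finite $\lambda$.

\paragraph{Truncations and quantiles}
Comparing a minimizer with its truncations is a classical device of the calculus
of variations. Our bound $1/(1+\lambda)$ is an analogue of the quantile property
of Koenker and Bassett~\cite{quantile} and of the $\nu$-property of One-Class
SVM~\cite{ocsvm}. Those properties can be obtained by shifting an intercept, and
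our second truncation is such a shift, stopped at the graph of $\Sdf+m$. The
radius at which a ball reaches a prescribed mass is the quantity underlying the
distance to a measure of Chazal et al.~\cite{dtm}.

\section{Method}

\subsection{The classification problem and the published claim}

Fix $m>0$ and $\lambda>0$. Let $P$ and $Q$ be probability measures whose compact
supports $\X$ and $\Z$ lie in a bounded set $B\subset\R^n$.

\begin{definition}[Complementary distribution]\label{def:comp}
$Q$ is \emph{separated} from $P$ if $d(\X,\Z)\ge 2m$. It is
\emph{complementary} to $P$ if $\Z=\{z\in B: d(z,\X)\ge 2m\}$.
\end{definition}

Appendix~\ref{app:def} compares this with the wording of~\cite{ocsdf}. Write
$t_+=\max(t,0)$. The HKR loss is the strictly decreasing function
$\ell(t)=\lambda(m-t)_+-t$, and the risk is
\begin{equation}
\E(f)=\int\ell(f)\,dP+\int\ell(-f)\,dQ=\lambda H(f)-K(f),
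\end{equation}
where
\[
H(f)=\int(m-f)_+\,dP+\int(m+f)_+\,dQ,\qquad K(f)=\int f\,dP-\int f\,dQ.
\]
A \emph{minimizer} is a minimizer of $\E$ over the set $\Lip$ of 1-Lipschitz
functions $\R^n\to\R$. The norm $\|\cdot\|_\infty$ is always taken over
$\X\cup\Z$.

\begin{claim}[Theorem~1 of~\cite{ocsdf}; false in general]\label{claim}
If $Q$ is complementary to $P$ and $f$ is a minimizer, then $f=\Sdf+m$ on $\X$
and on $\Z$, and $f$ has the sign of $\Sdf$ on $\X\cup\Z$.
\end{claim}

Since $\Sdf$ vanishes on $\partial\X$, we say that $f$ has the \emph{correct
signs} when $f>0$ on $\X$ and $f<0$ on $\Z$.

\subsection{SDF learning with a finite hinge weight}

We measure margin violation and hidden boundary by
\begin{equation}
v(f)=\max\Big\{0,\ \max_{\X}(m-f),\ \max_{\Z}(m+f)\Big\},
\qquad
\gamma=\max_{b\in\partial\X}d(b,\Z)-2m.
\end{equation}
For continuous $f$, we have $v(f)=0$ if and only if $H(f)=0$. Separation gives
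$\gamma\ge0$. For complementary $Q$, we have $\gamma=0$ when, for instance, $\X$
is convex and $B$ contains its closed $2m$-neighborhood: move from $b$ by $2m$
along an outer normal.

Let $U(y,r)$ be the open ball, with $U(y,0)=\emptyset$, and set
\begin{equation}
r_\lambda=\sup\Big\{r\ge0:\ \mu(U(y,r))\le\tfrac1{1+\lambda}
\text{ for some }\mu\in\{P,Q\},\ y\in\operatorname{supp}\mu\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
{\normalfont\textbf{Corrected SDF learning theorem.}}
Let $Q$ be separated from $P$, let $f$ be any minimizer, and let $v=v(f)$. Then:
\begin{enumerate}
\item[(a)] $-v\le f-(\Sdf+m)\le v+\gamma$ on $\X\cup\Z$;
\item[(b)] $P(f<m)\le\frac1{1+\lambda}$, \ $Q(f>-m)\le\frac1{1+\lambda}$, \ and
\ $v\le r_\lambda$.
\end{enumerate}
In particular $\|f-\Sdf-m\|_\infty\le r_\lambda+\gamma$, and $f$ has the correct
signs whenever $r_\lambda<m$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For (a), we clip $f$ to the stated band,
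which lowers the loss at every point of the supports where it changes $f$. For
(b), we raise $f$ towards $\Sdf+m$. This gains at rate $1+\lambda$ on the
violations of $P$, and costs at rate at most $1$ on $Q$.

\section{Properties}

The results of this section are proved in Appendix~\ref{app:prop}.

\subsection{Exact recovery}

\begin{corollary}[The original conclusion]\label{cor:exact}
Let $Q$ be separated from $P$, with $\gamma=0$. Every minimizer satisfies
$\|f-\Sdf-m\|_\infty=v(f)$. Moreover $f=\Sdf+m$ on $\X\cup\Z$, with the correct
signs, in each of the following cases:
\begin{enumerate}
\item[(i)] $f$ is a minimizer and $H(f)=0$;
\item[(ii)] $f$ minimizes $\E$ over $\{u\in\Lip:H(u)=0\}$;
\item[(iii)] $f$ is a minimizer, and $P$ and $Q$ are finitely supported with all
atoms heavier than $1/(1+\lambda)$.
\end{enumerate}
\end{corollary}

The domains $B$ used in~\cite{ocsdf} are boxes and balls. On such domains both
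terms of Theorem~\ref{thm:main}(a) are needed.

\begin{proposition}[Matching lower bound]\label{prop:lower}
Let $B$ be convex and $Q$ complementary to $P$. For every minimizer $f$, with
$v=v(f)$,
\[
\max(v,\gamma-v)\le\|f-\Sdf-m\|_\infty\le\gamma+v.
\]
Hence $f=\Sdf+m$ on $\X\cup\Z$ if and only if $\gamma=0$ and $H(f)=0$.
\end{proposition}

For convex $B$, Corollary~\ref{cor:exact}(i) therefore covers every instance in
which the conclusion of Claim~\ref{claim} is true. When the edges of the gap
carry no mass, exact recovery does not depend on $\lambda$ at all.

\begin{proposition}[Criterion on the distributions]\label{prop:kr}
Let $Q$ be separated from $P$, with $\gamma=0$, $P(\partial\X)=0$ and
$Q(\{z:d(z,\X)=2m\})=0$. The following are equivalent:
(i) every minimizer equals $\Sdf+m$ on $\X\cup\Z$;
(ii) some minimizer does;
(iii) $\Sdf$ maximizes $K$ over $\Lip$, that is, $\Sdf$ is a Kantorovich
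potential for $(P,Q)$.
\end{proposition}

\subsection{Recovery in the limit}

\begin{proposition}[Consistency]\label{prop:limit}
\leavevmode
\begin{enumerate}
\item[(i)] For fixed $P$ and $Q$, $r_\lambda\to0$ as $\lambda\to\infty$.
\item[(ii)] Suppose that $P$ and $Q$ give mass at least $cr^k$ to each ball of
radius $r\le r_0$ centered in their respective supports, where $c,k,r_0>0$. If
$(1+\lambda)cr_0^k>1$, then $r_\lambda\le(c(1+\lambda))^{-1/k}$.
\item[(iii)] Suppose that $\X$ lies in the interior of $B$, and that $Q=Q_m$ is
complementary to $P$ at margin $m$. Then $\gamma\to0$ as $m\to0$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} gives $\|f-\Sdf\|_\infty\le m+\gamma+r_\lambda$. In the
setting of (iii), taking $m$ small and then $\lambda$ large makes this error
arbitrarily small and the signs correct. No regularity of $P$ or of $\partial\X$
is required, so the approximation principle behind OCSDF remains valid.

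\section{Toy examples}

In all three examples $B$ is an interval and $Q$ is complementary to $P$. The
computations are in Appendix~\ref{app:toy}.

\subsection{Margin violation}

\begin{example}[Four points]\label{ex:four}
Given $m,\lambda>0$, choose $0<p<\frac1{2(1+\lambda)}$ and let
\[
B=[-3m,3m],\qquad P=(1-p)\delta_{-m}+p\,\delta_m,\qquad
Q=\tfrac12(\delta_{-3m}+\delta_{3m}).
\]
Then $\gamma=0$, and every minimizer $f$ takes the following values.
\[
\begin{array}{c|rrrr}
y&-3m&-m&m&3m\\\hline
\Sdf(y)+m&-m&m&m&-m\\
f(y)&-m&m&-m&-3m
\end{array}
\]
Both identities of Claim~\ref{claim} fail. The sign assertion fails under any
convention for $\operatorname{sign}0$, because $\Sdf(-m)=\Sdf(m)$ while
$f(-m)>0>f(m)$. For $\lambda>1$ we have $\|f-\Sdf-m\|_\infty=r_\lambda=2m$, so
the bound of Theorem~\ref{thm:main} is attained.
\end{example}

The failure does not require atoms, or distributions that depend on $\lambda$.

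\begin{example}[Uniform distributions]\label{ex:unif}
Let $B=[-2-2m,3+2m]$. Let $P$ be uniform on $[-1,1]$ and $Q$ uniform on
$[-2-2m,-1-2m]\cup[1+2m,3+2m]$. Then $\gamma=0$, and for every $\lambda>0$ every
minimizer satisfies
\[
\|f-\Sdf-m\|_\infty\ge\frac1{6(6+5\lambda)}.
\]
For $\lambda>2$, Theorem~\ref{thm:main} bounds the same error by
$3/(1+\lambda)$, which is the right order.
\end{example}

\subsection{Hidden boundary}

\begin{example}[A narrow cavity]\label{ex:cavity}
Let $0<m<1$, $B=[-4,4]$ and $\X=[-1,-m]\cup[m,1]$. Then
$\Z=\{z:1+2m\le|z|\le4\}$ and $\gamma=1-m$. By
Proposition~\ref{prop:lower}, every minimizer has error at least $(1-m)/2$,
whatever $\lambda$ is. The error tends to $1-m$ as $\lambda\to\infty$, since
$v\le r_\lambda\to0$.
\end{example}

\section{Conclusion and future work}

A finite hinge weight does not in general give the SDF exactly. Two truncations
show that it gives the SDF up to $r_\lambda+\gamma$, and that it misclassifies at
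most a fraction $1/(1+\lambda)$ of each class. The second guarantee does not
depend on the dimension, whereas the rate $\lambda^{-1/k}$ for the first is slow
when the supports have high dimension $k$. Like Claim~\ref{claim}, our results
concern exact minimizers over all of $\Lip$. We have not studied fixed network
architectures or the negative sampling scheme of~\cite{ocsdf}. The fixed-point
analysis of that scheme also relies on a vanishing hinge term and should be
revisited.

\appendix

\section{Proofs and comments}

\subsection{Complementary distribution and conventions}\label{app:def}

The formal definition in~\cite{ocsdf}, with its $\epsilon$ equal to $m$, requires
a compact support $\Z\subset B$, separation, and $Q(M)>0$ for every measurable
$M\subset B$ with $d(M,\X)\ge2m$. The empty set must be excluded, or no $Q$ would
qualify. Applied to singletons, the condition then says that $Q$ satisfies
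Definition~\ref{def:comp} and that every point of $\Z$ is an atom. We drop the
requirement of atoms, which would rule out densities. Our main conclusions do not
depend on this choice: Theorem~\ref{thm:main} assumes only separation, and
Example~\ref{ex:four} satisfies the stricter definition too.

Throughout the appendix, $g=\Sdf+m$. The function $\Sdf$ is 1-Lipschitz. This is
clear on $\X$ and on its complement, and a segment from $x\in\X$ to $z\notin\X$
meets $\partial\X$, so that $d(x,\partial\X)+d(z,\partial\X)\le\|x-z\|$. The same
observation gives $\Sdf=-d(\cdot,\X)$ outside $\X$. Under separation, therefore,
\begin{equation}\label{eq:g}
g\in\Lip,\qquad g\ge m\text{ on }\X,\qquad g\le-m\text{ on }\Z.
\end{equation}

Minimizers exist. Indeed, let $D=\operatorname{diam}(\X\cup\Z)$ and $x_0\in\X$.
Every $f\in\Lip$ has $|K(f)|\le D$ and $H(f)\ge|f(x_0)|-D$. A minimizing sequence
is thus bounded at $x_0$, and by the Arzel\`a--Ascoli theorem a subsequence
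converges locally uniformly to a minimizer.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{(a)} We have $f\ge m-v$ on $\X$ and $f\le v-m$ on $\Z$. For $x\in\X$,
passing through a nearest boundary point gives $d(x,\Z)\le\Sdf(x)+2m+\gamma$. As
$f$ is 1-Lipschitz,
\begin{align*}
f(x)&\le v-m+d(x,\Z)\le g(x)+v+\gamma&&(x\in\X),\\
f(z)&\ge m-v-d(z,\X)=g(z)-v&&(z\in\Z).
\end{align*}
Hence the 1-Lipschitz function
\[
\tilde f=\max\big(g-v,\ \min(f,\ g+v+\gamma)\big)
\]
satisfies $\tilde f\ge f$ on $\X$ and $\tilde f\le f$ on $\Z$. Since $\ell$ is
strictly decreasing and $f$ is optimal, $\tilde f=f$ almost everywhere for $P$
and for $Q$. By continuity $\tilde f=f$ on $\X\cup\Z$, which is (a).

\textbf{(b)} For $s>0$, consider the 1-Lipschitz function
\[
f_s=\max\big(f,\ \min(f+s,\ g)\big),\qquad f\le f_s\le f+s.
\]
Replace $f$ by $f_s$ and use~\eqref{eq:g}. On $\X$ the loss does not increase,
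and where $f\le m-s$ it drops by $(1+\lambda)s$, because there $f_s=f+s\le m$. On
$\Z$ either $f_s=f$, or $f<f_s\le g\le-m$ and the hinge is inactive. So the loss
on $\Z$ rises by at most $s$. Optimality gives
\[
0\le\E(f_s)-\E(f)\le s-(1+\lambda)\,s\,P(f\le m-s).
\]
Dividing by $s$ and letting $s\downarrow0$ yields $P(f<m)\le1/(1+\lambda)$. This
argument used only~\eqref{eq:g}, so it also applies to $(Q,P,-f,-g)$ and bounds
$Q(f>-m)$.

Finally, if $v>0$ is attained at $y\in\X$, then $f<m$ on $U(y,v)$. If it is
attained at $y\in\Z$, then $f>-m$ on $U(y,v)$. In both cases $v\le r_\lambda$.
\end{proof}

\section{Proofs of the properties}\label{app:prop}

By~\eqref{eq:g}, $m-f\le g-f$ on $\X$ and $m+f\le f-g$ on $\Z$. Thus every
$f\in\Lip$ satisfies
\begin{equation}\label{eq:v}
v(f)\le\|f-g\|_\infty.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:main}(a) and~\eqref{eq:v} give the equality, hence (i). For
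(ii), repeat the proof of Theorem~\ref{thm:main}(a) with $v=0$. The competitor is
admissible because $H(\tilde f)\le H(f)=0$. In case (iii), $r_\lambda=0$. The
signs follow from~\eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Given Theorem~\ref{thm:main}(a) and~\eqref{eq:v}, it remains to prove
$\|f-g\|_\infty\ge\gamma-v$. Put $h=d(\cdot,\Z)-m$ on $\X$ and $h=g$ on $\Z$. This
function is 1-Lipschitz on each of the two sets. The segment from $x\in\X$ to
$z\in\Z$ lies in $B$ and contains a point $w$ with $d(w,\X)=2m$. Then $w\in\Z$,
and
\[
0\le h(x)-h(z)=d(x,\Z)+d(z,\X)-2m\le\|x-w\|+\|w-z\|=\|x-z\|.
\]
So $h$ is 1-Lipschitz on $\X\cup\Z$, and McShane's formula
$\min_{y\in\X\cup\Z}(h(y)+\|\cdot-y\|)$ extends it to a member of
$\Lip$~\cite{mcshane}.

By Theorem~\ref{thm:main}(a), $\max(f,h-v)$ equals $f$ on $\Z$. It is at least
$f$ on $\X$, so optimality and continuity force it to equal $f$ on $\X$ as well.
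At a point $b\in\partial\X$ with $d(b,\Z)=2m+\gamma$, we obtain
$f(b)\ge h(b)-v=g(b)+\gamma-v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kr}]
Note that $H(g)=0$ and $K(g)=K(\Sdf)$. Under (iii), every $f\in\Lip$ satisfies
$\E(f)\ge\lambda H(f)+\E(g)$. Minimizers then have $H(f)=0$, and
Corollary~\ref{cor:exact} gives (i). As minimizers exist, (i) implies (ii).

Under (ii), $g$ is a minimizer. For $u\in\Lip$ and $0<t\le1$, let
$u_t=(1-t)g+tu\in\Lip$. The inequality $\E(u_t)\ge\E(g)$ reads
\[
K(u)-K(g)\le\lambda H(u_t)/t.
\]
By~\eqref{eq:g}, the integrands of $H(u_t)/t$ are at most $|u-g|$. They vanish
for small $t$ at each point of the supports where $|g|>m$, and by hypothesis
almost every point is of this kind. Dominated convergence gives $K(u)\le K(g)$,
which is (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
(i) Fix $\delta>0$. Cover each support by finitely many open balls of radius
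$\delta/2$ centered in it, and let $c_\delta>0$ be the least of their masses.
Every ball of radius $\delta$ centered in a support contains a ball of the
corresponding cover. Hence $r_\lambda\le\delta$ once $1/(1+\lambda)<c_\delta$.

(ii) A radius $r$ admissible in the definition of $r_\lambda$ must satisfy
$r<r_0$, and then $cr^k\le1/(1+\lambda)$.

(iii) Fix $\delta>0$. Every point of $\partial\X$ is a limit of points of
$B\setminus\X$, so finitely many open balls of radius $\delta$ centered in
$B\setminus\X$ cover $\partial\X$. For small $m$ all the centers belong to $\Z$,
and then $\gamma\le\delta$.
\end{proof}

\section{Computations for the toy examples}\label{app:toy}

\subsection{Example~\ref{ex:four}}

We allow any spacing $a\ge2m$ between consecutive points $y_1<y_2<y_3<y_4$, with
$P=(1-p)\delta_{y_2}+p\,\delta_{y_3}$ and $Q=\frac12(\delta_{y_1}+\delta_{y_4})$.
The example is the case $a=2m$. For $f\in\Lip$, write $f_i=f(y_i)$. Since
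$0<p<\frac12$,
\[
H(f)\ge\tfrac12(m+f_1)_++p\,(m-f_3)_+\ge p\,(m+f_1)+p\,(m-f_3),
\]
and equality requires $f_1=-m$. Substituting into $\E=\lambda H-K$ and
regrouping,
\[
\E(f)\ge2\lambda pm-\big(\tfrac12+\lambda p\big)(f_2-f_1)
-\big(\tfrac12-(1+\lambda)p\big)(f_2-f_3)-\tfrac12(f_3-f_4).
\]
The three weights are positive and the three differences are at most $a$.
Replacing each difference by $a$ gives a lower bound independent of $f$. It can be
attained only if $f_1=-m$ and all three differences equal $a$, that is, only if
\[
(f_1,f_2,f_3,f_4)=(-m,\ a-m,\ -m,\ -a-m).
\]
The 1-Lipschitz function $y\mapsto a-m-|y-y_2|$ takes these values. Its hinge
terms at $y_2$ and $y_4$ vanish, so it makes all the inequalities above
equalities. These are therefore the values of every minimizer.

In particular $H(f)=2mp>0$, even for $a>2m$. Strict separation of the classes,
as assumed in \cite[Proposition~2]{hkr}, does not make the hinge term vanish.

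For $a=2m$ and $\lambda>1$, the only atom of mass at most $1/(1+\lambda)$ is
$y_3$. The ball $U(y_3,r)$ has $P$-mass $p$ for $0<r\le2m$ and mass $1$ for
$r>2m$. Hence $r_\lambda=2m$.

\subsection{Example~\ref{ex:unif}}

Here $g(y)=m+1-|y|$. For $0\le t\le1$ let $g_t(y)=g(y+t)$. The densities of $P$
and $Q$ are $\frac12$ and $\frac13$, so
\[
\int|x+t|\,dP=\frac{1+t^2}2,\qquad
\int|z+t|\,dQ=\int|z|\,dQ+\frac t3,\qquad
H(g_t)=\frac{t^2}4+\frac{t^2}6.
\]
Therefore
\[
\E(g_t)-\E(g)=\frac{6+5\lambda}{12}\,t^2-\frac t3.
\]
Take $t=2/(6+5\lambda)$. Since $H(g)=0$, every minimizer $f$ satisfies
\[
\frac1{3(6+5\lambda)}\le\E(g)-\E(f)\le K(f)-K(g)\le2\|f-g\|_\infty.
\]
The upper bound follows from Proposition~\ref{prop:limit}(ii) with $c=\frac13$
and $k=r_0=1$.

\end{document}
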